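\RequirePackage{amsmath}
\documentclass[runningheads]{llncs}
\usepackage{amssymb,booktabs,url}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\dec}{\mathrm{dec}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Bayes-Consistent $L_1$ Decoding of Complementary Labels and Symmetric Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A classifier can be learned from complementary labels by estimating their distribution and returning the class whose row of the transition matrix is nearest in $L_1$. The known guarantee for this decoder gives consistency only when the instance determines the ordinary label. We ask for which transition matrices the decoder is Bayes consistent on every distribution, and answer the question completely. With at least four classes, the matrix must be the normalized incidence matrix of a symmetric block design, and every such matrix works. With three classes there are exactly two further solutions. With 10, 20, 200 or 1000 classes, only the uniform matrix and permutation matrices remain. We derive this from a characterization of all real code matrices with a consistent $L_1$ decoder, which extends the theorem of James and Hastie on binary codes. For designs we prove an excess risk bound that is optimal among all decoders up to a factor $\sqrt2$. For other matrices, the worst-case excess risk is proportional to the distance from the nearest design, up to factors depending on the number of classes. We also classify the consistent matrices of every other $L_p$ decoder with finite $p$.
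\end{abstract}

\section{Introduction}

It is often easier for an annotator to rule out a class than to name the right one. \emph{Complementary-label learning} (CLL) trains a multi-class classifier from such negative answers \cite{ishida}. The answers are usually modeled by a transition matrix $T$, whose row $T_k$ is the distribution of the complementary label in class $k$. Biased matrices were introduced in \cite{yu}, and recent annotation protocols create bias on purpose to reach larger label sets \cite{mai}.

Lin and Lin \cite{lin} reduced CLL to \emph{complementary probability estimates} (CPE). Any probability estimator is fitted to the complementary labels, and its output is decoded to the nearest row of $T$ in $L_1$. They proved that this is consistent in the realizable case as soon as the rows are distinct, and left the non-realizable case open. They also proved that for the uniform matrix the $L_1$ decoder agrees with the \textsc{Max} decoder, which inverts $T$ and takes the largest coordinate. The latter is Bayes consistent whenever $T$ is invertible \cite{yu}.

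It is natural to ask which other matrices share this property of the uniform one. The closest earlier result concerns error-correcting output codes \cite{db}. James and Hastie \cite{jh} showed that $L_1$ decoding of a \emph{binary} code is Bayes consistent exactly when the codewords are equidistant, and Kumoi \cite{kumoi} recently settled the same question for product decoding of binary codes. These results do not apply to a general transition matrix. On a binary code, the $L_1$ distance to a codeword is linear in the class probabilities. With real entries it is only piecewise linear, and equidistance turns out to be neither necessary nor sufficient.

Our contributions are as follows.
\begin{enumerate}
\item We characterize the real matrices, of any width, whose $L_1$ decoder is Bayes consistent (Proposition~\ref{p:general}).
\item We list all consistent square transition matrices. For $K\ge4$ classes they are the symmetric designs (Proposition~\ref{p:design}).
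\item We prove a nearly optimal non-realizable risk bound for designs, and two-sided bounds on the failure of all other matrices (Propositions~\ref{p:risk} and~\ref{p:stable}).
\item We show that for $p\ne1,2$, the $L_p$ decoder is consistent only on the trivial designs (Proposition~\ref{p:lp}).
\end{enumerate}

\section{Problem Setup}

This section fixes the notation and defines consistency of a decoder.

\subsection{Ordinary-label learning}
There are $K\ge3$ classes. We write $\Delta$ for the probability simplex in $\R^K$, $e_k$ for its vertices, $\one$ for the all-ones vector, and $J=\one\one^\top$. Let $H=\{v\in\R^K:\sum_iv_i=0\}$. For a column vector $t$, its \emph{centering} $\bar t$ is its orthogonal projection onto $H$. The map $\tau_{ab}$ exchanges coordinates $a$ and $b$, and $\|\cdot\|$ is the Euclidean norm.

The class posterior of an instance $x$ is $\eta(x)\in\Delta$. The error of a classifier is $R_{01}$, and the Bayes error is $R_{01}^*$. Predicting $k$ at $x$ contributes $\max_i\eta_i(x)-\eta_k(x)$ to the excess risk $R_{01}-R_{01}^*$.

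\subsection{Complementary-label learning}
A \emph{transition matrix} is a row-stochastic $K\times K$ matrix $T$. It is \emph{complementary} if its diagonal is zero. The observed label has posterior $T^\top\eta(x)$. CPE fits an estimator $\bar f(x)\in\Delta$ by minimizing the log loss $\bar R(\bar f)$ on the observed labels. The minimum $\bar R^*$ over all functions is attained at $T^\top\eta$, and
\[
\bar R(\bar f)-\bar R^*=\mathbb E_x\,\KL\big(T^\top\eta(x)\,\|\,\bar f(x)\big).
\]
The prediction is $\dec(\bar f(x))$, where $\dec(q)\in\argmin_k\|q-T_k\|_1$. Ties are broken by an arbitrary fixed rule. The worst excess risk under perfect estimation is
\[
\Ex(T)=\sup_{\eta\in\Delta}\Big(\max_i\eta_i-\eta_{\dec(T^\top\eta)}\Big).
\]
We call $T$ \emph{consistent} if $\Ex(T)=0$, and define \emph{$L_p$-consistent} in the same way for the $L_p$ decoder. These definitions make sense for every real matrix with $K$ rows. Such matrices also cover set-valued weak labels and real-valued output codes.

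A \emph{design} is a matrix $A\in\{0,1\}^{K\times K}$ whose row and column sums all equal some $r$ with $1\le r\le K-1$, and in which any two distinct rows share exactly $\lambda$ ones. This is the incidence matrix of a symmetric $(K,r,\lambda)$ block design \cite{handbook}. It satisfies
\begin{equation}\label{e:design}
AA^\top=(r-\lambda)I+\lambda J,\qquad \lambda(K-1)=r(r-1).
\end{equation}
The cases $r=1$ and $r=K-1$ are \emph{trivial}. If the diagonal of $A$ is zero, then $A/r$ is a permutation matrix in the first case and the uniform matrix $(J-I)/(K-1)$ in the second.

\section{Proposed Characterization}

Section~\ref{s:mot} shows how the decoder can fail. Section~\ref{s:meth} states the results, and Section~\ref{s:conn} relates them to earlier work. All proofs are in Appendix~\ref{s:proofs}.

\subsection{Motivation}\label{s:mot}
Invertibility does not protect the $L_1$ decoder. For $0<\theta<1/4$, take the invertible complementary matrix with rows
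\[
T_1=(0,0,1),\qquad T_2=(\theta,0,1-\theta),\qquad T_3=(\tfrac12,\tfrac12,0),
\]
and let $\eta=(1-2\theta,0,2\theta)$. The distances from $T^\top\eta$ to the three rows are $4\theta$, $2\theta$ and $2-4\theta$. A perfect estimate is therefore decoded to class~2, which never occurs. The error is $1$, while the Bayes error is $2\theta$. Any non-realizable guarantee must thus restrict $T$.

\subsection{Methodology}\label{s:meth}

\subsubsection{Overview}
Let $F_k(\eta)=\|T^\top\eta-T_k\|_1$. For $a\ne b$, define the \emph{wall}
\[
W_{ab}=\{\eta\in\Delta:\eta_a=\eta_b=\max\nolimits_i\eta_i\}.
\]
A consistent matrix must have $F_a=F_b$ on $W_{ab}$. Both sides are piecewise linear, so their points of non-differentiability must cancel, and this forces certain columns to have permuted copies. What is left after the cancellation is a Euclidean condition. In a square stochastic matrix there is no room for the copies, and the Euclidean condition produces a design.

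\subsubsection{General Matrices: Gaps and Skeletons}
Let $T$ be any real matrix with $K$ rows. Center its columns and delete those that become zero. Replace each class of parallel columns $\alpha_1u,\dots,\alpha_nu$ by the single column $(\sum_i|\alpha_i|)u$. Let $\C\subset H$ consist of the resulting vectors and their negatives. Then
\begin{equation}\label{e:F}
F_k(\eta)=\frac12\sum_{t\in\C}|\ip{t}{\eta-e_k}|.
\end{equation}
A \emph{gap} of $t\in\C$ is a pair $\alpha<\alpha'$ of consecutive values among its entries. The gap is \emph{wide} if
\begin{equation}\label{e:wide}
\alpha'-\alpha\ \ge\ \max\Big\{\sum_i(\alpha-t_i)_+,\ \sum_i(t_i-\alpha')_+\Big\},
\end{equation}
and \emph{narrow} otherwise. We call $\C$ \emph{swap-closed} if $\tau_{ab}t\in\C$ whenever $t\in\C$ and $t_a,t_b$ are the two ends of a narrow gap of $t$.

Each $t\in\C$ has a \emph{skeleton} $s(t)$ and a \emph{weight} $w(t)$, according to its type.
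\begin{itemize}
\item \emph{Type 0:} there is no wide gap. Set $s(t)=0$ and $w(t)=0$.
\item \emph{Type 1:} there is exactly one wide gap. Let $S$ be the set of coordinates above it. Then $s(t)$ is the indicator vector of $S$, and $w(t)$ is the mean of $t$ on $S$ minus its mean outside $S$.
\item \emph{Type 2:} there are at least two wide gaps. Then $t=w(e_a-e_b)$ for some $w>0$ (Lemma~\ref{l:types}). Set $s(t)=e_a-e_b$ and $w(t)=w$. We call $e_a-e_b$ a \emph{root}.
\end{itemize}
Finally, define the quadratic form
\[
Q(v)=\frac12\sum_{t\in\C}w(t)\ip{s(t)}{v}^2,\qquad v\in H.
\]

\begin{proposition}\label{p:general}
Let $T$ be a real matrix with $K\ge3$ rows, not all equal. The following are equivalent.
\begin{enumerate}
\item[(a)] $T$ is consistent for some tie-breaking rule.
\item[(b)] $F_a=F_b$ on $W_{ab}$ for all $a\ne b$.
\item[(c)] $\C$ is swap-closed, and $Q(e_a-e_b)$ has the same value for all $a\ne b$.
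\item[(d)] $\argmin_kF_k(\eta)=\argmax_k\eta_k$, as sets, for all $\eta\in\Delta$.
\end{enumerate}
\end{proposition}

Consistency therefore does not depend on tie-breaking. Condition (c) can be checked in polynomial time from the entries of $T$.

\subsubsection{Transition Matrices: Symmetric Designs}
For square stochastic matrices, condition (c) can be solved explicitly. This is our main result.

\begin{proposition}\label{p:design}
For $K\ge4$, a complementary matrix $T$ is consistent if and only if $T=A/r$ for a design $A$ with zero diagonal. For $K=3$, the only further consistent complementary matrices are
\[
\frac13\begin{pmatrix}0&1&2\\2&0&1\\1&2&0\end{pmatrix}
\]
and its transpose. More generally, for $K\ge4$, an arbitrary transition matrix is consistent if and only if $T=\one m^\top+wA$ for a design $A$, a vector $m$ and some $w>0$.
\end{proposition}

The last statement includes ordinary label noise. Whether a class can have several complementary labels, distributed in a biased way and decoded consistently, now depends on the arithmetic of $K$.

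\begin{corollary}\label{c:arith}
Suppose that $K\ge4$ and $K-1$ is a prime power (for example $K=10,20,200$), or that $K=1000$. Then every consistent complementary matrix is uniform or a permutation matrix.
\end{corollary}

\subsubsection{Imperfect Estimates: Excess Risk}
When $T$ is inconsistent, no bound on the excess risk can vanish together with $\bar R(\bar f)-\bar R^*$. For every design there is such a bound, and it survives the uniform noise used in the experiments of \cite{lin}.

\begin{proposition}\label{p:risk}
Let $T=A/r$ for a design $A$, and let $\gamma=2(K-r)/(K-1)$ be the $L_1$ distance between distinct rows. Suppose that labels are generated by $(1-\nu)T+\nu J/K$ with $0\le\nu<1$, and that the decoder uses $T$. For every distribution and every estimator $\bar f$,
\[
R_{01}(\dec\circ\bar f)-R_{01}^*\ \le\ \frac1{1-\nu}\sqrt{\frac{8\,(\bar R(\bar f)-\bar R^*)}{\gamma}},
\]
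where $\bar R$ and $\bar R^*$ refer to the generated labels. For $\nu=0$, no decoder satisfies this bound with $8$ replaced by a constant smaller than $4$.
\end{proposition}

In the realizable case, the bound of \cite{lin} has the factor $4\sqrt2/\gamma$ in place of $\sqrt{8/\gamma}$. For the uniform matrix these are $2\sqrt2(K-1)$ and $2\sqrt{K-1}$, respectively.

\subsubsection{Inconsistent Matrices: Distance to a Design}
Let $\mathcal D_K$ be the finite set of matrices $A/r$, where $A$ is a design with zero diagonal. Put $\dist(T)=\min_{T^0\in\mathcal D_K}\max_k\|T_k-T^0_k\|_1$.

\begin{proposition}\label{p:stable}
For each $K\ge4$ there is $\kappa_K>0$ such that, for every complementary matrix $T$ and every tie-breaking rule,
\[
\kappa_K\,\dist(T)\ \le\ \Ex(T)\ \le\ 2(K-1)\,\dist(T).
\]
\end{proposition}

In particular, every small bias added to the uniform matrix has a first-order cost. Our proof uses compactness and does not give an explicit $\kappa_K$.

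\subsubsection{Other Decoders: $L_p$ Distances}
The appearance of nontrivial designs as the exact answer is special to $p=1$.

\begin{proposition}\label{p:lp}
Let $K\ge4$ and $0<p<\infty$ with $p\ne1,2$. A transition matrix is $L_p$-consistent if and only if $T=\one m^\top+wP$ for a permutation matrix $P$, a vector $m$ and some $w\ne0$. A complementary matrix is thus $L_p$-consistent if and only if it is uniform or a permutation matrix.
\end{proposition}

The remaining case $p=2$ is elementary. The quantity $\|T^\top\eta-T_k\|^2$ differs from $\sum_i\eta_i\|T_i-T_k\|^2$ by a term independent of $k$. Hence $L_2$-consistency means that the rows are the vertices of a regular simplex. This allows a continuum of complementary matrices, such as $(\one\,\mathrm{diag}(O)^\top-O)/(\mathrm{tr}\,O-1)$ for orthogonal $O$ near $I$ with $O\one=\one$.

\subsection{Connection to Previous Methods}\label{s:conn}

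\begin{table}[t]
\caption{Exact conditions for the consistency of a fixed decoder. The last three rows assume $K\ge4$.}\label{t:comp}
\centering\scriptsize
\begin{tabular}{llll}
\toprule
Matrices & Decoder & Condition & Source\\
\midrule
Binary codes & $L_1$ & equidistant rows & \cite{jh}\\
Binary codes & product (pairwise order) & unions of $n$-vs-rest codes & \cite{kumoi}\\
\midrule
All real matrices & $L_1$ & swap-closed, equidistant under $Q$ & Prop.~\ref{p:general}\\
Complementary & $L_1$ & symmetric design & Prop.~\ref{p:design}\\
Complementary & $L_2$ & regular simplex & elementary\\
Complementary & $L_p$, $p\ne1,2,\infty$ & trivial design & Prop.~\ref{p:lp}\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{t:comp} places the results side by side. A binary code has no narrow gaps, and $Q(e_a-e_b)$ is its Hamming distance, so Proposition~\ref{p:general} contains the theorem of \cite{jh}. The consistency of designs also follows from that theorem. Moreover, it is classical that a square equidistant binary code of constant weight is a symmetric design; see \cite{ryser,stinson}. The new content of Proposition~\ref{p:design} is that consistency alone forces an arbitrary real transition matrix into this form, with a single exceptional family at $K=3$.

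The idea of passing from vanishing odd moments to invariance under transpositions appears in \cite{kumoi} for binary product decoding. Our proof of Proposition~\ref{p:lp} follows this idea. It can use only the first and third moments, since the higher ones may be absent for integer $p$, and it compensates with a dimension count. In \cite{ramaswamy} the decoder is built from the code, whereas ours is fixed in advance. Square-root regret bounds are known for Hadamard output codes \cite{lb} and for decoding by matrix inversion \cite{zhang,bao}. Proposition~\ref{p:risk} is a bound of the same kind for the $L_1$ decoder and the log loss.

\section{Examples and Discussion}

The results above are theoretical, and we report no experiments. This section applies them to some concrete matrices.

\subsubsection{Is Equidistance the Right Condition?}
It fails in both directions. The circulant matrix with first row $(0,\frac14,\frac34)$ has equidistant rows, but it is inconsistent by Proposition~\ref{p:design}. The code with columns $(1,-1,0)^\top$ and $(0,0,3)^\top$ has row distances $2,4,4$. It has no narrow gaps and $Q(e_a-e_b)=4$ for all pairs, so it is consistent. Narrow gaps can occur in consistent codes too: the columns $(2,3,0)^\top$, $(3,2,0)^\top$, $(5,0,0)^\top$, $(0,5,0)^\top$ satisfy condition (c).

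\subsubsection{Are the Matrices Used in Practice Consistent?}
The \emph{Weak} and \emph{Strong} matrices of \cite{lin} have three different positive entries in each row. They are therefore inconsistent for every random draw. This is compatible with the small advantage of \textsc{Max} reported there on clean biased labels, although a worst-case result cannot identify its cause. The oracle protocol of \cite{mai} offers four candidate labels per class. By \eqref{e:design}, a design with $2\le r\le4$ has $K\le13$. With more classes, that protocol is consistent under $L_1$ decoding only if its matrix degenerates to a permutation.

\subsubsection{Which Biased Matrices Are Safe?}
For a prime $K\equiv3\pmod4$, let the complementary label be $y+z \bmod K$, where $z$ is a uniformly random nonzero square. This is the Paley design \cite{handbook}, with $r=(K-1)/2$ and $\gamma>1$. Its bound in Proposition~\ref{p:risk} does not grow with $K$. For $K=7$, the label is uniform on $\{y+1,y+2,y+4\}$.

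\section{Conclusion}

We determined when $L_1$ decoding of complementary probability estimates attains the Bayes error on every distribution. For four or more classes this happens exactly on symmetric designs, where the decoder also has a nearly optimal excess risk bound. For any other invertible matrix, \textsc{Max} is consistent and $L_1$ is not. We have not determined how $\kappa_K$ depends on $K$, and we have not treated the $L_\infty$ decoder.

\appendix
\section{Proofs}\label{s:proofs}

Throughout, $N(v)=\|T^\top v\|_1$, so that $F_k(\eta)=N(\eta-e_k)$.

\subsection{Proof of Proposition~\ref{p:general}}

\begin{lemma}\label{l:types}
A vector $t\in\C$ with two wide gaps is a positive multiple of a root. If $\C$ is swap-closed, then it contains all permutations of each of its type 0 vectors. For each of its type 1 vectors, it contains all permutations that preserve the set $S$.
\end{lemma}
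\begin{proof}
Let $\alpha_1<\alpha_2$ and $\alpha_3<\alpha_4$ be wide gaps with $\alpha_2\le\alpha_3$. Then
\[
\alpha_4-\alpha_3\ge\sum_i(\alpha_3-t_i)_+\ge\alpha_2-\alpha_1\ge\sum_i(t_i-\alpha_2)_+\ge\alpha_4-\alpha_3 .
\]
Equality holds throughout. So $\alpha_2=\alpha_3$, exactly one entry lies below this value, exactly one lies above it, and the two gaps have equal length. Since $t\in H$, the first claim follows.

For the other claims, sort the entries of $t$, separately on each side of the wide gap if there is one. Exchanging two neighbors in this order either does nothing or swaps across a narrow gap. Whether a gap is narrow depends only on the multiset of entries, so these exchanges can be iterated. They generate all the stated permutations. \qed
\end{proof}

A swap-closed $\C$ is thus partitioned into \emph{orbits}: the families of type 0 and type 1 described in the lemma, and a singleton for each type 2 vector. All members of an orbit have the same skeleton $s$ and weight $w$, and their mean is $w\bar s$.

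\begin{lemma}\label{l:swap}
Condition (b) implies that $\C$ is swap-closed.
\end{lemma}
\begin{proof}
Fix $a\ne b$. For $t\in\C$ with $d(t):=t_b-t_a>0$, put $u(t)=((t_i-t_a)/d(t))_{i\ne a,b}$. The pair $(d(t),u(t))$ determines $t$, and $u(t)$ determines its direction. Distinct such vectors $t$ therefore have distinct $u(t)$.

The points of $W_{ab}$ are the normalizations of $e_a+e_b+\sum_{i\ne a,b}x_ie_i$ with $x\in[0,1]^{K-2}$. Vectors with $t_a=t_b$ contribute equally to $F_a$ and $F_b$. By \eqref{e:F}, condition (b) says that on this cube
\begin{equation}\label{e:kink}
\sum_{d(t)>0}d(t)\,|1+\ip{u(t)}{x}|=\sum_{d(t)>0}d(t)\,|1+\ip{\one-u(t)}{x}|.
\end{equation}

Suppose that $t_a<t_b$ is a narrow gap of $t$. After possibly replacing $t$ by $-t$ and exchanging the names $a,b$, we have $\sum_i(t_a-t_i)_+>d(t)$. Then $1+\ip{u(t)}{x}$ takes both signs on the cube, so its zero hyperplane meets the open cube. Two affine functions with constant term $1$ have the same nonempty zero set only if they are equal. Hence, at a generic point of this hyperplane, the gradient of the left side of \eqref{e:kink} jumps by exactly $2d(t)u(t)$.

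The right side must have the same jump. So some $t'\in\C$ has $\one-u(t')=u(t)$ and $d(t')=d(t)$. These equations say that $t'=-\tau_{ab}t$, and thus $\tau_{ab}t\in\C$. \qed
\end{proof}

\begin{lemma}\label{l:linear}
Let $\C$ be swap-closed, and put $D_{ik}=Q(e_i-e_k)$. For $\eta\in W_{ab}$,
\[
F_a(\eta)-F_b(\eta)=\sum_{i\ne a,b}\eta_i(D_{ia}-D_{ib}).
\]
\end{lemma}
\begin{proof}
We claim that each orbit $\mathcal O$, with skeleton $s$ and weight $w$, satisfies
\begin{equation}\label{e:orbit}
\frac1{|\mathcal O|}\sum_{t\in\mathcal O}\big(|\ip{t}{\eta-e_a}|-|\ip{t}{\eta-e_b}|\big)
=w\big(\ip{s}{\eta-e_a}^2-\ip{s}{\eta-e_b}^2\big).
\end{equation}
If $s_a=s_b$, then $\tau_{ab}$ preserves both $\mathcal O$ and $\eta$, and both sides vanish. If $s=\pm(e_a-e_b)$, then $\ip s\eta=0$, and again both sides vanish.

Otherwise we may assume $s_b=s_a+1$. Every $t\in\mathcal O$ then has a wide gap with $t_a\le\alpha<\alpha'\le t_b$. Since $\eta_b$ is a largest coordinate of $\eta$, inequality \eqref{e:wide} gives
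\[
\ip{t}{\eta-e_a}=\sum_i\eta_i(t_i-t_a)\ge\eta_b\Big(t_b-t_a-\sum_i(t_a-t_i)_+\Big)\ge0.
\]
In the same way, $\ip{t}{\eta-e_b}\le0$. The left side of \eqref{e:orbit} is therefore the mean of $\ip{t}{2\eta-e_a-e_b}$ over $\mathcal O$, which is $w\ip{s}{2\eta-e_a-e_b}$. This equals the right side because $s_b-s_a=1$.

Summing over the orbits gives $F_a-F_b=Q(\eta-e_a)-Q(\eta-e_b)$. For any quadratic form, $\sum_i\eta_iQ(e_i-e_k)=Q(\eta-e_k)+\sum_i\eta_iQ(e_i-\eta)$. Hence $F_a-F_b=\sum_i\eta_i(D_{ia}-D_{ib})$, and the terms $i=a,b$ cancel. \qed
\end{proof}

We now prove the equivalences. The implication (d)$\Rightarrow$(a) is immediate.

\paragraph{(a)$\Rightarrow$(b).}
Each point of $W_{ab}$ is a limit of points whose unique largest coordinate is $a$, and at these points $F_a\le F_b$. The same holds with $a$ and $b$ exchanged. Continuity gives (b).

\paragraph{(b)$\Leftrightarrow$(c).}
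Lemma~\ref{l:linear} shows that (c) implies (b). Under (b), Lemma~\ref{l:swap} gives swap-closure. Lemma~\ref{l:linear} at $\eta=(e_a+e_b+e_i)/3$ then gives $D_{ia}=D_{ib}$ for all distinct $i,a,b$. Since $D_{ik}=D_{ki}$, all off-diagonal values are equal.

\paragraph{(b) and (c)$\Rightarrow$(d).}
Fix $\eta$ and let $Y=\argmax_i\eta_i$. By (b), $F_a(\eta)$ is the same for all $a\in Y$. Fix $k\notin Y$. It suffices to find one $a\in Y$ with $F_a(\eta)<F_k(\eta)$.

Let $\delta=\max_i\eta_i-\eta_k>0$ and $\eta'=(\eta+\delta e_k)/(1+\delta)$. The largest coordinates of $\eta'$ form the set $Y'=Y\cup\{k\}$. For $a\in Y$ we have
\[
\eta-e_a=(\eta'-e_a)+\delta(\eta'-e_k),\qquad \eta-e_k=(1+\delta)(\eta'-e_k),
\]
and $N(\eta'-e_a)=N(\eta'-e_k)$ by (b). The triangle inequality gives $F_a(\eta)\le F_k(\eta)$. The inequality is strict if
\begin{equation}\label{e:between}
\ip{t}{\eta'}\text{ lies strictly between $t_a$ and $t_k$ for some }t\in\C.
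\end{equation}

Suppose that \eqref{e:between} fails for every $a\in Y$. Since $\eta'_a=\eta'_k>0$, no $t\in\C$ can take its maximum at one of $a,k$ and its minimum at the other. By Lemma~\ref{l:types}, this excludes
\begin{itemize}
\item all type 0 vectors;
\item all type 1 vectors whose skeleton is non-constant on $Y'$;
\item all type 2 vectors with skeleton $\pm(e_a-e_k)$, where $a\in Y$.
\end{itemize}
A vector $t=w(e_i-e_{i'})$ with $i\in Y'$ and $i'\notin Y'$ is excluded as well. Indeed, $0<\ip{t}{\eta'}<w$, and $\{t_a,t_k\}=\{0,w\}$ for a suitable $a\in Y$.

As $\C$ is nonempty and has no type 0 vector, the common value $D$ of the $D_{ab}$ is positive. The only skeletons that are non-constant on $Y'$ are roots $e_a-e_{a'}$ with $a,a'\in Y$. Let $w_{aa'}\ge0$ be the weight of this root, or zero if it does not occur. For each $a\in Y$,
\[
D=D_{ak}=\sum_{a'\in Y\setminus\{a\}}w_{aa'} .
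\]
In particular $|Y|\ge2$. For distinct $a,a'\in Y$ we then obtain $D_{aa'}=2D+2w_{aa'}>D$, a contradiction. \qed

\subsection{Proof of Proposition~\ref{p:design}}

\begin{lemma}\label{l:rel}
Let $T$ be a transition matrix with columns $t_1,\dots,t_K$ that is $L_p$-consistent for some $p$. Then $\sum_j\bar t_j=0$, and up to scaling this is the only linear relation among the $\bar t_j$. In particular $\C=\{\pm\bar t_j\}$ has exactly $2K$ elements.
\end{lemma}
\begin{proof}
Suppose that $0\ne v\in H$ and $T^\top v=0$. For small $\varepsilon>0$, the posteriors $\one/K\pm\varepsilon v$ have the same image and disjoint sets of largest coordinates. This contradicts consistency. So the $K$ vectors $\bar t_j$ span $H$, which has dimension $K-1$. They sum to zero because $\sum_jt_j=\one$. As $K\ge3$, any two of them are independent. \qed
\end{proof}

Let $T$ be consistent, so that condition (c) holds.

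\paragraph{Step 1: there is no type 0 column.}
A type 0 vector takes at least three values. If $K=3$, the larger of its two gaps is wide, which is a contradiction. If $K\ge4$, its orbit has at least $K(K-1)>2K$ elements, contradicting Lemma~\ref{l:rel}.

Each $\bar t_j$ therefore has a skeleton $s_j$ and a weight $w_j>0$. All values $Q(e_a-e_b)$ equal some $2c>0$. By polarization, $Q(v)=c\|v\|^2$ on $H$, that is,
\begin{equation}\label{e:frame}
\sum_jw_j\ip{\bar s_j}{v}\,\bar s_j=c\,v\qquad(v\in H).
\end{equation}
A column without narrow gaps is two-valued or a multiple of a root, so it satisfies $\bar t_j=w_j\bar s_j$.

\paragraph{Step 2: there is no narrow gap.}
Suppose that $t\in\{\pm\bar t_1\}$ has a narrow gap with ends $t_a,t_b$. Then $t$ has type 1, with skeleton $s$ and weight $w$, say. The vector $t'=\tau_{ab}t\in\C$ differs from $t$ and has the same skeleton and weight, so $t'\ne-t$. After renumbering, $t'\in\{\pm\bar t_2\}$.

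Now \eqref{e:frame} involves only the $K-1$ vectors $\bar s,\bar s_3,\dots,\bar s_K$, the first with weight $2w$. They span $H$ and hence form a basis. Substituting each of them for $v$ shows that they are pairwise orthogonal and that
\[
2w\|\bar s\|^2=c,\qquad w_j\|\bar s_j\|^2=c\quad(j\ge3).
\]
A narrow gap in a column $j\ge3$ would produce a second column with the same centered skeleton up to sign. Thus there is none, and $\bar t_j=w_j\bar s_j$ for $j\ge3$. Since none of these columns has centered skeleton $\pm\bar s$, the orbit of $t$ is exactly $\{t,t'\}$.

The size of this orbit is a product of two multinomial coefficients, one for each side of the wide gap. So one side is $\{a,b\}$, and $t$ is constant on the other. Changing the sign of $t$ and the names $a,b$ if necessary, $t$ is the centering of
\[
(w+\theta/2)e_a+(w-\theta/2)e_b,\qquad\theta>0,
\]
and $s=e_a+e_b$. The lower gap is wide, so $\theta\le w-\theta/2$, that is, $\theta\le2w/3$. If $K=3$ this inequality is strict, because otherwise the upper gap would also be wide.

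Lemma~\ref{l:rel} gives $\pm t\pm t'=-\sum_{j\ge3}w_j\bar s_j$ for some choice of signs. The right side is orthogonal to $\bar s$, while $t+t'=2w\bar s$. The two signs must therefore differ, and
\[
\theta(e_a-e_b)=\pm\sum_{j\ge3}w_j\bar s_j .
\]
Taking the inner product with $\bar s_3$ yields $\theta\,|\ip{e_a-e_b}{s_3}|=c$, so $\theta\ge c/2$. Since $\|\bar s\|^2=2(K-2)/K$, we get
\[
\theta\ \ge\ \frac c2=\frac{2w(K-2)}{K}\ \ge\ \frac{2w}{3},
\]
and the last inequality is strict for $K\ge4$. This is a contradiction for every $K\ge3$.

\paragraph{Step 3: roots occur only when $K=3$.}
Now $\bar t_j=w_j\bar s_j$ for all $j$, and $\sum_jw_j\bar s_j=0$ is the only relation among the $\bar s_j$. Equation \eqref{e:frame} with $v=\bar s_i$ is also a relation, so it is a multiple of this one. Hence, for some $\beta_i$,
\[
\ip{\bar s_i}{\bar s_j}=-\beta_i\quad(j\ne i),\qquad \|\bar s_i\|^2-c/w_i=-\beta_i .
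\]
By symmetry of the inner product, all $\beta_i$ equal one number $\beta$. Taking the inner product of $\sum_jw_j\bar s_j=0$ with $\bar s_i$ gives $c=\beta\sum_jw_j$. Thus $\beta>0$, and
\begin{equation}\label{e:sum}
w_j=\frac{c}{\|\bar s_j\|^2+\beta},\qquad \sum_{j=1}^K\frac{\beta}{\|\bar s_j\|^2+\beta}=1 .
\end{equation}

Suppose that some $s_i$ is a root. Its inner product with every $\bar s_j$ is an integer, so $\beta\ge1$. In the sum in \eqref{e:sum}, a root then contributes at least $1/3\ge1/K$. An indicator has $\|\bar s_j\|^2\le K/4$ and contributes at least $4/(K+4)>1/K$. Since there are $K$ terms, we must have $K=3$, all three skeletons must be roots, and their weights are equal.

Three roots that sum to zero are $e_1-e_2$, $e_2-e_3$, $e_3-e_1$, or their negatives. If $T$ is complementary, column $j$ takes its minimum $0$ in row $j$. Its entries are then $0,w,2w$, and the row sums give $w=1/3$. The two choices of sign give the two stated matrices. Both satisfy (c), so both are consistent.

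\paragraph{Step 4: indicators form a design.}
In the remaining case, let $A$ be the $0/1$ matrix with columns $s_j$, and let $W=\mathrm{diag}(w_1,\dots,w_K)$. Then $T=\one m^\top+AW$, where $m_j$ is the minimum of column $j$. Hence $AW$ has constant row sums $\rho$. Together with $\sum_jw_j(A_{aj}-A_{bj})^2=2c$ for $a\ne b$, this gives
\[
AWA^\top=cI+(\rho-c)J .
\]
Let $r_j$ be the number of ones in $s_j$. Multiplying by $\one$ shows that $\sum_jw_jr_js_j$ is a constant vector, so $\sum_jw_jr_j\bar s_j=0$. By uniqueness of the relation, all $r_j$ equal some $r$, with $1\le r\le K-1$.

Then $\|\bar s_j\|^2=r(K-r)/K$ for all $j$, and \eqref{e:sum} shows that all $w_j$ equal some $w$. The row sums of $A$ are now constant, hence equal to $r$, and the off-diagonal entries of $AA^\top$ are constant. So $A$ is a design and $T=\one m^\top+wA$. If $T$ is complementary, then $m=0$, the diagonal of $A$ is zero, and $w=1/r$.

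\paragraph{Converse.}
Let $T=\one m^\top+wA$ with $A$ a design and $w>0$. Each column is two-valued, so
\begin{equation}\label{e:lin}
F_k(\eta)=\sum_i\eta_i\|T_i-T_k\|_1=2w(r-\lambda)(1-\eta_k).
\end{equation}
Since $r>\lambda$, the matrix is consistent. \qed

\subsection{Proof of Corollary~\ref{c:arith}}
By \eqref{e:design}, $K-1$ divides $r(r-1)$. If $K-1$ is a prime power, it divides $r$ or $r-1$, so $r=K-1$ or $r=1$. For $K=1000$ we have $K-1=27\cdot37$, which leaves the nontrivial candidates $r=297$ and $r=703$. Both have $r-\lambda=209$. But \eqref{e:design} gives $(\det A)^2=r^2(r-\lambda)^{999}$, and $209$ is not a square. \qed

\subsection{Proof of Proposition~\ref{p:risk}}
First let $\nu=0$. Fix an instance with posterior $\eta$, and put $q=T^\top\eta$, $\hat q=\bar f(x)$ and $\tilde q_j=\min\{\hat q_j,1/r\}$. For every class $k$,
\[
\|\hat q-T_k\|_1=2-2\sum_j\min\{\hat q_j,T_{kj}\}=2-2\sum_jA_{kj}\tilde q_j .
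\]
Let $k=\dec(\hat q)$, let $a$ be a Bayes class, and put $\delta=\eta_a-\eta_k$. Then $\sum_j(A_{aj}-A_{kj})\tilde q_j\le0$. By \eqref{e:design}, $\sum_j(A_{aj}-A_{kj})q_j=\gamma\delta/2$. Two distinct rows of $A$ differ in $2(r-\lambda)=\gamma r$ positions, so the Cauchy--Schwarz inequality gives
\[
\gamma\delta/2\le\sum_j(A_{aj}-A_{kj})(q_j-\tilde q_j)\le\sqrt{\gamma r}\,\|q-\tilde q\| .
\]

Write $\KL(q\|\hat q)=\sum_jh(q_j,\hat q_j)$ with $h(y,z)=y\log(y/z)-y+z$. The function $h(y,\cdot)$ increases on $[y,\infty)$, and $q_j\le1/r$. Hence $h(q_j,\hat q_j)\ge h(q_j,\tilde q_j)$. On $(0,1/r]$ we have $\partial_y^2h=1/y\ge r$, so Taylor's theorem gives $h(q_j,\tilde q_j)\ge r(q_j-\tilde q_j)^2/2$. This also holds, trivially, when $\tilde q_j=0$. Combining the estimates,
\[
\delta^2\le8\,\KL(q\|\hat q)/\gamma .
\]
Taking expectations and applying Jensen's inequality proves the bound.

For $\nu>0$, the identity $T^\top\one=\one$ shows that the observed label has posterior $T^\top\eta^\nu$, where $\eta^\nu=(1-\nu)\eta+\nu\one/K$. Apply the pointwise bound to $\eta^\nu$, and use $\eta^\nu_a-\eta^\nu_k=(1-\nu)(\eta_a-\eta_k)$.

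For the lower bound, take any decoder and the constant estimate $\hat q=(T_1+T_2)/2$. By symmetry we may assume that it is not decoded to class $1$. For the constant posterior $\eta=\frac{1+\delta}2e_1+\frac{1-\delta}2e_2$, the excess risk is at least $\delta$. On the other hand,
\[
\KL(T^\top\eta\|\hat q)=\frac\gamma2\Big(\frac{1+\delta}2\log(1+\delta)+\frac{1-\delta}2\log(1-\delta)\Big)=(1+o(1))\frac{\gamma\delta^2}4
\]
as $\delta\to0$. So the constant must be at least $4$. \qed

\subsection{Proof of Proposition~\ref{p:stable}}

\paragraph{Upper bound.}
Let $T^0\in\mathcal D_K$ attain $\dist(T)$. Its rows are at mutual distance $\gamma\ge2/(K-1)$. By \eqref{e:lin}, $|F_k(\eta)-\gamma(1-\eta_k)|\le2\,\dist(T)$ for every $k$. The excess risk of a minimizer of $F_k(\eta)$ is therefore at most $4\,\dist(T)/\gamma\le2(K-1)\,\dist(T)$.

\paragraph{Reduction to the walls.}
Define $\omega(T)=\max_{a\ne b}\max_{\eta\in W_{ab}}|F_a(\eta)-F_b(\eta)|$. We claim that $\omega(T)\le4\Ex(T)$. This is trivial if $\Ex(T)=1$. Otherwise take $\Ex(T)<\sigma\le1$ and $\eta\in W_{ab}$, and put $\eta'=(1-\sigma)\eta+\sigma e_a$. Coordinate $a$ of $\eta'$ exceeds all others by at least $\sigma$, so $T^\top\eta'$ is decoded to $a$. Hence
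\[
(1-\sigma)F_a(\eta)=F_a(\eta')\le F_b(\eta')\le F_b(\eta)+\sigma F_a(\eta).
\]
Since $F_a\le2$, we get $F_a(\eta)-F_b(\eta)\le4\sigma$. The claim follows by symmetry in $a,b$.

The function $\omega$ is continuous on the compact set of complementary matrices. No such matrix has all rows equal, so by Propositions~\ref{p:general} and~\ref{p:design}, $\omega$ vanishes exactly on $\mathcal D_K$. It is thus bounded below by a positive constant outside any neighborhood of $\mathcal D_K$, while $\dist\le2$ everywhere. It remains to bound $\omega$ linearly from below near each $T^0=A/r\in\mathcal D_K$.

\paragraph{Local bound.}
Let $V=\{\eta\in\Delta:\min_i\eta_i\ge1/(2K)\}$. For $\eta\in V$, every coordinate of $(T^0)^\top\eta$ lies at distance at least $1/(2Kr)$ from both $0$ and $1/r$. Let $T=T^0+E$ be complementary with $\max_{i,j}|E_{ij}|\le1/(4Kr)$, and put $q=T^\top\eta$. Then $T_{kj}-q_j$ is nonnegative when $A_{kj}=1$ and nonpositive when $A_{kj}=0$. These differences sum to zero over $j$, so
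\[
F_k(\eta)=2\sum_jA_{kj}(T_{kj}-q_j)=\gamma(1-\eta_k)+2\sum_i\eta_iG_{ik},
\]
where $G_{ik}=M_{kk}-M_{ik}$ and $M=EA^\top$. Consequently
\[
\omega(T)\ \ge\ \|E\|_*:=2\max_{a\ne b}\ \max_{\eta\in W_{ab}\cap V}\Big|\sum_i\eta_i(G_{ia}-G_{ib})\Big| .
\]
This is a seminorm on the space of matrices $E$ with zero diagonal and zero row sums. By equivalence of norms, it suffices to show that it is a norm.

Suppose that $\|E\|_*=0$. The set $W_{ab}\cap V$ spans the hyperplane $\{\eta_a=\eta_b\}$ of $\R^K$. Hence $G_{ia}=G_{ib}$ for $i\ne a,b$, and $G_{ab}=G_{ba}$. All off-diagonal entries of $G$ therefore equal some $g$, and $M=gI+\one z^\top$ for some vector $z$. By \eqref{e:design}, $(A^\top)^{-1}=(A-\frac\lambda rJ)/(r-\lambda)$. Thus $E=wA+\one m^\top$ for some $w$ and $m$. The zero diagonals of $E$ and $A$ give $m=0$, and the zero row sums then give $w=0$. \qed

\subsection{Proof of Proposition~\ref{p:lp}}
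If $T=\one m^\top+wP$, then
\[
\sum_j|(T^\top\eta-T_k)_j|^p=|w|^p\Big((1-\eta_k)^p-\eta_k^p+\sum_i\eta_i^p\Big).
\]
The term $(1-y)^p-y^p$ is strictly decreasing in $y$, so $T$ is $L_p$-consistent.

Conversely, let $T$ be $L_p$-consistent and fix $a\ne b$. We show that $\tau_{ab}\C=\C$.

\paragraph{Two moment identities.}
Put $d_j=T_{bj}-T_{aj}$ and $B=\{j:d_j\ne0\}$. The two rows are distinct and have equal sums, so $|B|\ge2$. For $j\in B$, define $z_j\in\R^{K-2}$ by
\[
(z_j)_i=\frac{T_{ij}-(T_{aj}+T_{bj})/2}{d_j}\qquad(i\ne a,b).
\]
By continuity, the $L_p$ distances to $T_a$ and $T_b$ agree on $W_{ab}$. Take the point of $W_{ab}$ whose other coordinates form a small vector $x\ge0$. This gives
\[
\sum_{j\in B}|d_j|^p\Big[\big(\tfrac12+\ip{z_j}{x}\big)^p-\big(\tfrac12-\ip{z_j}{x}\big)^p\Big]=0 .
\]
Since $p(p-1)(p-2)\ne0$, the linear and cubic Taylor terms both have nonzero coefficients. Polarizing the cubic term, we obtain
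\begin{equation}\label{e:mom}
\sum_{j\in B}|d_j|^pz_j=0,\qquad \sum_{j\in B}|d_j|^p\,g(z_j)\,z_j=0\quad\text{for every quadratic form }g .
\end{equation}

\paragraph{A dimension count.}
The map $t\mapsto\big(t_b-t_a,\ (t_i-(t_a+t_b)/2)_{i\ne a,b}\big)$ is an isomorphism from $H$ to $\R^{K-1}$. It sends $\bar t_j$ to $d_j(1,z_j)$ for $j\in B$. By Lemma~\ref{l:rel}, the vectors $(1,z_j)$ are independent if $|B|<K$, and they have a one-dimensional space of relations if $|B|=K$. Let $\mathcal R$ be the space of linear relations among the $z_j$. Deleting one coordinate adds at most one dimension, so $\dim\mathcal R\le1$ if $|B|<K$, and $\dim\mathcal R\le2$ in any case.

By \eqref{e:mom}, $(|d_j|^pg(z_j))_{j\in B}\in\mathcal R$ for every $g$. Given three pairwise non-parallel nonzero vectors, a product of two linear forms can be chosen to vanish at any two of them and not at the third. Three such $z_j$ would thus force $\dim\mathcal R\ge3$. So the nonzero $z_j$ lie on $\ell\le2$ lines through the origin, and $|B|=\ell+\dim\mathcal R$.

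The lines are independent, so \eqref{e:mom} holds on each line separately. By the first identity, each line contains at least two nonzero $z_j$, and they include a pair pointing in opposite directions. If $|B|<K$, then $\max\{2,2\ell\}\le|B|\le\ell+1$, so $\ell=1$ and $|B|=2$. If $|B|=K\ge4$, then $|B|\le\ell+2$ gives $\ell=2$ and $|B|=4$.

In both cases $B$ splits into pairs $\{j,j'\}$, one for each line, with $z_{j'}=-\xi z_j\ne0$ and $\xi>0$. The two identities read $|d_j|^p=\xi|d_{j'}|^p=\xi^3|d_{j'}|^p$. Hence $\xi=1$ and $|d_j|=|d_{j'}|$. In the coordinates above, $\tau_{ab}$ sends $d(1,z)$ to $-d(1,-z)$, so $\tau_{ab}\bar t_j=\pm\bar t_{j'}$. It fixes the columns outside $B$. Therefore $\tau_{ab}\C=\C$.

\paragraph{Invariant sets of size $2K$.}
The set $\C$ is now invariant under all permutations and under negation. Consider the orbit of $t\in\C$ under these operations. If $t$ takes at least three values, the orbit has at least $K(K-1)>2K$ elements. If $t$ takes two values, with level sets of sizes $n\le K-n$, the orbit has $2\binom Kn$ elements for $n<K/2$ and $\binom Kn$ elements for $n=K/2$. This is at most $2K$ only for $n=1$, where it equals $2K$, and for $(K,n)=(4,2)$, where it equals $6$.

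Since $8$ is not a multiple of $6$, we conclude that $\C=\{\pm w\bar e_i:1\le i\le K\}$ for some $w>0$. The relation $\sum_j\bar t_j=0$ forces all columns to carry the same sign. Absorbing this sign into $w$ gives $T=\one m^\top+wP$.

Finally, let $T$ be complementary, so that each column takes its minimum $0$ on the diagonal. If $w>0$, then $m=0$ and $T=P$. If $w<0$, then $P=I$ and $T$ is uniform. \qed

\end{document}
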